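# A Short Proof of the Optimality of Generalized Least Squares Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the four optimality theorems of Liu, Okui and Yoshimura (2013) for Mallows averaging of generalized least squares (GLS) and feasible GLS (FGLS) estimators. As in their work, the models are nested, the errors are independent with variances bounded above and away from zero, and the smallest attainable risk diverges. For weights on a fixed grid of mesh $1/N$, we reduce the problem to estimates for single models. This needs bounded fourth moments instead of moments of order $4(N+1)$. It also covers FGLS estimators with no growth condition on the largest model, provided that the variance estimates converge uniformly and fast enough, for example at the $\sqrt n$ rate. If the original conditions on the largest model and on the regression mean are kept, the FGLS theorems follow from a projection argument that uses only second moments. Markov's inequality is the only probability inequality used.

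JEL classification: C51, C52

Keywords: model averaging, GLS, FGLS, asymptotic optimality, Mallows' criterion

## 1 Introduction

Model averaging is now a standard response to uncertainty about which regressors to use. Its usual frequentist justification is asymptotic optimality in the sense of Li (1987): the loss at the estimated weights, divided by the smallest loss that any admissible weights achieve, tends to one. Hansen (2007) establishes this property for nested least squares estimators whose weights are multiples of $1/N$ and minimize the criterion of Mallows (1973).

Liu, Okui and Yoshimura (2013), hereafter LOY, obtain the corresponding results for GLS and FGLS estimators under heteroskedasticity.[^1] For GLS, they apply the inequality of Whittle (1960) at every point of the weight grid and control the resulting sum by a counting argument from Hansen (2007). For FGLS, they add four lemmas on inverse Gram matrices and coefficient estimates, and they treat their two loss functions separately.

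This paper proves all four theorems of LOY by a more direct route, treating both losses at once. We keep their framework of nested models, independent errors, variances bounded above and away from zero, and diverging minimum risk. The proof rests on three observations.

1. Up to a constant, the difference between the criterion and the loss is linear in the weights. It is therefore enough to bound it for each single model, relative to the risk of that model.
2. On the grid, the loss of an average is at least a fixed multiple of the averaged single-model risks, with probability tending to one. This follows from the same single-model bounds, so we never sum over the grid or show that loss and risk are uniformly equivalent.
3. The normal equations bound the distance between the FGLS and GLS fitted values, with no factor that depends on the dimension of the model.

The first two observations give the GLS theorems under bounded fourth moments (Theorem 1). The third gives the FGLS theorems in a few lines, under LOY's conditions on the variance estimates, the regression mean and the largest model (Theorem 2). These two results recover all of LOY's theorems. Combining the three observations shows that, on the grid and with bounded fourth moments, the conditions on the mean and the largest model can be dropped (Theorem 3).

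Several other proofs of optimality are related to ours. The closest is that of Cheng, Ing and Yu (2015), who study GLS and FGLS averaging with stationary time series errors under the variance-weighted loss. They already use a lower bound on the nonzero weights to pass to single-model risks, and their FGLS theorem has no growth condition on the largest model. They rely on the moment bounds of Findley and Wei (1993) and need more than $4N$ moments to average $N$ models. Our argument needs four moments for every $N$, and it covers the unweighted loss as well.

Another line of work lets the weights range over the whole simplex. Wan, Zhang and Zou (2010), who also exploit linearity in the weights, and Zhang (2021) do so by restricting the number of models. Peng, Li and Yang (2025) and Peng (2026) derive oracle inequalities for identically distributed sub-Gaussian errors. These hypotheses do not follow from those of LOY.

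We also borrow some familiar devices. The pairwise expansion in Appendix A.1 is a sample version of Lemma 2 of Hansen (2007). Summing inverse squared risks over nested models goes back to Li (1987). The passage through perfect squares in Lemma 1 comes from Rajchman's proof of the strong law of large numbers (see Chung, 2001, Section 5.1). Projecting the noise on the span of the candidates is standard in linear aggregation (Tsybakov, 2003). Writing the FGLS correction in terms of the GLS residual is the first step of LOY's Lemma 4. None of these results is invoked without proof.

Section 2 defines the estimators, Section 3 states the theorems, and Section 4 concludes. The Appendix contains the complete proofs.

## 2 Averaging based on GLS and FGLS estimators

We condition on the regressors throughout. The observations form an $n$-vector

$$Y=\mu+e,$$

where $\mu$ is nonrandom and $e_1,\dots,e_n$ are independent with mean zero and variances $\sigma_i^2$. Write $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

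There are $M$ nested models, of dimensions $1\le k_1\le\dots\le k_M$. The regressor matrix $X_m$ of model $m$ consists of the first $k_m$ columns of $X_M$, which has full column rank. All of these objects may depend on $n$, and limits are taken as $n\to\infty$.

Let $\hat\Omega=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)$ be an estimator of $\Omega$, which may be computed from the same data. Model $m$ yields the GLS and FGLS fits

$$\hat\mu_m=X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\Omega^{-1}Y,\qquad \hat\mu_m^F=X_m(X_m'\hat\Omega^{-1}X_m)^{-1}X_m'\hat\Omega^{-1}Y.$$

Let $\mathcal H_M=\{W\in[0,1]^M:\sum_m w_m=1\}$. For a fixed integer $N\ge1$, let $\mathcal H_M(N)$ be the set of $W\in\mathcal H_M$ whose entries are multiples of $1/N$. For any scalars or vectors $a_1,\dots,a_M$ indexed by the models, we write

$$a(W)=\sum_{m=1}^M w_ma_m .$$

In particular, the two averaging estimators are $\hat\mu(W)$ and $\hat\mu^F(W)$.

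## 3 Optimality of the chosen weighting vector

This section introduces the criteria and states the results. Section 3.1 treats known variances and Section 3.2 treats estimated variances. In both, $H$ is either $I_n$ or $\Omega$, and $\|x\|_H^2=x'H^{-1}x$. The set of admissible weights is a nonrandom, nonempty, closed set $\mathcal W\subseteq\mathcal H_M$.

### 3.1 Mallows' criterion with known variances

The loss and the risk are

$$L_H(W)=\|\hat\mu(W)-\mu\|_H^2,\qquad R_H(W)=E\,L_H(W).$$

The criterion is

$$C_H(W)=\|Y-\hat\mu(W)\|_H^2+2p(W),\qquad 
p_m=\begin{cases}\operatorname{tr}\{X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\},&H=I_n,\\ k_m,&H=\Omega.\end{cases}$$

Let $\tilde W$ minimize $C_H$ over $\mathcal W$. We impose the following conditions.

**Assumption 1.** *There are constants, independent of $i$ and $n$, such that $0<\underline\sigma^2\le\sigma_i^2\le\bar\sigma^2<\infty$.*

**Assumption 2.** *$\xi_n\equiv\inf_{W\in\mathcal W}R_H(W)\to\infty$.*

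**Assumption 3.** *$E e_i^4\le\kappa<\infty$ for all $i$ and $n$.*

Assumption 1 is LOY's Assumption 4. On the grid, Assumption 2 is their Assumption 2 when $H=I_n$ and their Assumption 5 when $H=\Omega$. The two versions are equivalent, because $\underline\sigma^2R_\Omega\le R_{I_n}\le\bar\sigma^2R_\Omega$. Assumption 3 follows from their Assumption 1, which bounds moments of order $4(N+1)$.

**Theorem 1.** *Let $\mathcal W=\mathcal H_M(N)$. Under Assumptions 1, 2 and 3,*

$$\frac{L_H(\tilde W)}{\inf_{W\in\mathcal W}L_H(W)}\to_p1 .$$

The cases $H=I_n$ and $H=\Omega$ contain Theorems 1 and 2 of LOY, respectively. The moment condition no longer depends on $N$, and their eigenvalue condition (their Assumption 3) is not imposed.

### 3.2 Mallows' criterion with estimated variances

Let $\hat H$ and $\hat p_m$ be obtained from $H$ and $p_m$ by replacing $\Omega$ with $\hat\Omega$. Thus $\hat H=I_n$ in the first case, while $\hat H=\hat\Omega$ and $\hat p_m=k_m$ in the second. Define

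$$L_H^F(W)=\|\hat\mu^F(W)-\mu\|_H^2,\qquad C_H^F(W)=\|Y-\hat\mu^F(W)\|_{\hat H}^2+2\hat p(W),$$

and let $\tilde W^F$ minimize $C_H^F$ over $\mathcal W$. Two further conditions are relevant.

**Assumption 4.** *The error $\delta_n\equiv\max_i|\sigma_i^2/\hat\sigma_i^2-1|$ satisfies $\delta_n\to_p0$ and $n\delta_n^2/\xi_n\to_p0$.*

**Assumption 5.** *$\mu'\mu=O(n)$ and $k_M/\xi_n\to0$.*

LOY's Assumption 9 gives $\delta_n=O_p(n^{-1/2})$, which implies our Assumption 4 because $\xi_n\to\infty$. Our Assumption 5 consists of their Assumption 8 and one half of their Assumption 10. It implies our Assumption 2.

**Theorem 2.** *Let $\mathcal W$ be any nonrandom, nonempty, closed subset of $\mathcal H_M$. Under Assumptions 1, 4 and 5,*

$$\frac{L_H^F(\tilde W^F)}{\inf_{W\in\mathcal W}L_H(W)}\to_p1 .\tag{1}$$

With $\mathcal W=\mathcal H_M(N)$, this contains Theorems 3 and 4 of LOY. As in their statements, the denominator is the best loss attainable with the true variances. Their Assumptions 1, 3, 6 and 7 and their condition $k_M^2/n\to0$ are not imposed.

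The proof of Theorem 2 does not use Theorem 1. It is short because the choice of weights is affected by the noise essentially only through a projection of dimension $k_M$, which Assumption 5 makes negligible.

Assumption 5 is restrictive, since it forces the variance of every candidate fit to be negligible relative to the smallest risk. On the grid, it can be removed.

**Theorem 3.** *Let $\mathcal W=\mathcal H_M(N)$. Under Assumptions 1, 2, 3 and 4, the convergence (1) holds.*

Theorem 3 also contains Theorems 3 and 4 of LOY, and it allows any $k_M\le n$. Both of our FGLS theorems permit variance estimates that converge more slowly than the parametric rate. For example, if $\xi_n$ is of exact order $n^a$ with $0<a\le1$, Assumption 4 asks for $\delta_n=o_p(n^{-(1-a)/2})$.

## 4 Conclusion

This paper derives the optimality of GLS and FGLS model averaging from one maximal bound over single models and one deterministic perturbation bound. For nested models, under the assumptions of Section 3, the argument recovers the four theorems of LOY with fewer conditions.

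Two limitations remain. Theorems 1 and 3 concern a fixed grid, and we cover the whole simplex only under Assumption 5. We also take the rate in Assumption 4 as given, and do not verify it for any particular variance estimator.

## A Mathematical appendix

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes a positive constant that depends only on the bounds in the assumptions and may change between occurrences.

We first standardize the data. Put

$$\varepsilon=\Omega^{-1/2}e,\qquad \nu=\Omega^{-1/2}\mu,\qquad A=\Omega^{1/2}H^{-1}\Omega^{1/2}.$$

The $\varepsilon_i$ are independent with mean zero and variance one. The matrix $A$ is $\Omega$ or $I_n$, so its eigenvalues lie in $[1/K,K]$.

Let $\Pi_k$ be the orthogonal projection on the span of the first $k$ columns of $\Omega^{-1/2}X_M$, and let $P_m=\Pi_{k_m}$. Define

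$$b_m=(I-P_m)\nu,\qquad d_m=\Omega^{-1/2}(\hat\mu_m-\mu)=P_m\varepsilon-b_m,\qquad r_m=E\|d_m\|^2=k_m+\|b_m\|^2 .$$

For both choices of $H$ we have $p_m=\operatorname{tr}(AP_m)\le Kk_m$, and

$$L_H(W)=d(W)'A\,d(W),\qquad C_H(W)=\{\varepsilon-d(W)\}'A\{\varepsilon-d(W)\}+2p(W).\tag{2}$$

All $o_p$ and $O_p$ statements that involve $m$ or $W$ are uniform in $m$ or $W$. For instance, $a_m=o_p(r_m)$ means $\max_m|a_m|/r_m\to_p0$, and it implies $a(W)=o_p(r(W))$.

### A.1 Proof of Theorem 1

The grid contains the vectors that put all weight on one model, so $\xi_n\le E\,d_m'Ad_m\le Kr_m$. Since also $r_m\ge k_m$,

$$r_m\ge(k_m+\xi_n)/K .\tag{3}$$

**Lemma 1.** *Under the conditions of Theorem 1, for $B_1,B_2\in\{I_n,A\}$,*

$$\varepsilon'B_1b_m=o_p(r_m),\qquad \varepsilon'B_1P_mB_2\varepsilon-\operatorname{tr}(B_1P_mB_2)=o_p(r_m).$$

*Proof.* For a nonrandom vector $a$ and a nonrandom matrix $B$, expanding and using independence gives

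$$E(a'\varepsilon)^4=3\|a\|^4+\sum_ia_i^4(E\varepsilon_i^4-3)\le K\|a\|^4,$$

$$\operatorname{Var}(\varepsilon'B\varepsilon)=\sum_iB_{ii}^2\operatorname{Var}(\varepsilon_i^2)+\sum_{i<j}(B_{ij}+B_{ji})^2\le K\|B\|_F^2 .$$

The first bound yields $E(\varepsilon'B_1b_m)^4\le Kr_m^2$. Models of equal dimension coincide, so we may bound the maximum by a sum with one term for each dimension. By (3),

$$E\max_m\Big(\frac{\varepsilon'B_1b_m}{r_m}\Big)^4\le K\sum_{k\ge1}\frac1{(k+\xi_n)^2}\le\frac K{\xi_n}\to0 .$$

Next let $Q_k=\varepsilon'B_1\Pi_kB_2\varepsilon-\operatorname{tr}(B_1\Pi_kB_2)$. Since $\|\Pi_k\|_F^2=k$ and $\|\Pi_k-\Pi_l\|_F^2=|k-l|$, the second bound yields $EQ_k^2\le Kk$ and $E(Q_k-Q_l)^2\le K|k-l|$.

Let $s(k)$ be the largest perfect square not exceeding $k$, so that $k-s(k)\le2\sqrt k$. Writing $Q_k=Q_{s(k)}+(Q_k-Q_{s(k)})$, we obtain

$$\begin{aligned}
E\max_{k\le k_M}\frac{Q_k^2}{(k+\xi_n)^2}
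&\le2\sum_{j^2\le k_M}\frac{EQ_{j^2}^2}{(j^2+\xi_n)^2}+2\sum_{k\le k_M}\frac{E(Q_k-Q_{s(k)})^2}{(k+\xi_n)^2}\\
&\le K\sum_{j\ge1}\frac1{j^2+\xi_n}+K\sum_{k\ge1}\frac1{(k+\xi_n)^{3/2}}\le\frac K{\sqrt{\xi_n}}\to0 .
\end{aligned}$$

Both claims now follow from Markov's inequality and (3). □

*Proof of Theorem 1.*

**Step 1: the error of the criterion.** By Lemma 1,

$$\Delta_m\equiv\varepsilon'Ad_m-p_m=\{\varepsilon'AP_m\varepsilon-\operatorname{tr}(AP_m)\}-\varepsilon'Ab_m=o_p(r_m).$$

Hence (2) gives

$$C_H(W)-\varepsilon'A\varepsilon=L_H(W)-2\Delta(W)=L_H(W)+o_p(r(W)).\tag{4}$$

**Step 2: a lower bound on the loss.** Let

$$\eta=\max_m\frac{\big|\|P_m\varepsilon\|^2-k_m\big|+|\varepsilon'b_m|}{r_m},$$

which is $o_p(1)$ by Lemma 1. For $m\le l$, nestedness gives $P_mP_l=P_m$, $P_mb_l=0$, $P_lb_m=b_m-b_l$ and $b_m'b_l=\|b_l\|^2$. Therefore

$$d_m'd_l=\|P_m\varepsilon\|^2+\|b_l\|^2-\varepsilon'b_m+\varepsilon'b_l\ \ge\ k_m+\|b_l\|^2-\eta(r_m+r_l).$$

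The term $k_m+\|b_l\|^2$ is nonnegative, and it equals $r_m$ when $l=m$. On the grid we have $w_m^2\ge w_m/N$. Summing over all pairs,

$$\|d(W)\|^2=\sum_{m,l}w_mw_l\,d_m'd_l\ge\sum_mw_m^2r_m-2\eta\,r(W)\ge\Big(\frac1N-2\eta\Big)r(W).$$

Thus, with probability tending to one,

$$0<r(W)\le KN\,L_H(W)\quad\text{for all }W\in\mathcal H_M(N).\tag{5}$$

**Step 3: comparison at the minimizer.** By (4) and (5), there is $\gamma=o_p(1)$ such that, with probability tending to one, every $W\in\mathcal H_M(N)$ satisfies

$$(1-\gamma)L_H(\tilde W)\le C_H(\tilde W)-\varepsilon'A\varepsilon\le C_H(W)-\varepsilon'A\varepsilon\le(1+\gamma)L_H(W).$$

The ratio in the theorem therefore lies between $1$ and $(1+\gamma)/(1-\gamma)$, with probability tending to one. □

### A.2 A lemma for the proofs of Theorems 2 and 3

From here on we work on the event $\delta_n\le1/2$, whose probability tends to one. On this event $\hat\Omega$ is positive definite. Put

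$$D=\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2},\qquad \hat A=\Omega^{1/2}\hat H^{-1}\Omega^{1/2},\qquad h_m=\Omega^{-1/2}(\hat\mu_m^F-\hat\mu_m),\qquad f_m=d_m+h_m .$$

Then $\|D-I\|=\delta_n$, and $h_m$ lies in the range of $P_m$. Either $\hat A=A$, or $\hat A=D$ and $A=I$. In both cases

$$\|\hat A-A\|\le\delta_n,\qquad (1-\delta_n)A\preceq\hat A\preceq(1+\delta_n)A,$$

where $\preceq$ is the positive semidefinite order. In place of (2) we have

$$L_H^F(W)=f(W)'Af(W),\qquad C_H^F(W)=\{\varepsilon-f(W)\}'\hat A\{\varepsilon-f(W)\}+2\hat p(W).\tag{6}$$

**Lemma 2.** *If $\delta_n\le1/2$, then for every $m$,*

$$\|h_m\|\le2\delta_n(\|\varepsilon\|+\|b_m\|),\qquad|\hat p_m-p_m|\le2\delta_np_m .$$

*Proof.* The standardized GLS residual is $g=(I-P_m)\varepsilon+b_m$, and the standardized FGLS residual is $g-h_m$. Because $h_m$ lies in the range of $P_m$, the two sets of normal equations give $h_m'g=0$ and $h_m'D(g-h_m)=0$. Hence

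$$\tfrac12\|h_m\|^2\le h_m'Dh_m=h_m'(D-I)g\le\delta_n\|h_m\|\,\|g\|,$$

which proves the first bound.

The second bound is trivial for $H=\Omega$. For $H=I_n$, note that $(1-\delta_n)\Omega^{-1}\preceq\hat\Omega^{-1}\preceq(1+\delta_n)\Omega^{-1}$. Matrix inversion reverses the order, so $p_m/(1+\delta_n)\le\hat p_m\le p_m/(1-\delta_n)$. □

### A.3 Proof of Theorem 2

*Proof.* All error terms will be bounded by a multiple of

$$t=\|P_M\varepsilon\|+\|P_M\hat A\varepsilon\|+\max_m\|h_m\|+\max_m\hat p_m^{1/2}.$$

We have $E\|P_M\varepsilon\|^2=k_M$, $E\|P_MA\varepsilon\|^2\le Kk_M$, $E\|\varepsilon\|^2=n$ and $\|b_m\|\le\|\nu\|\le K\sqrt n$. Markov's inequality, Lemma 2 and Assumptions 4 and 5 then give

$$t=O_p(\sqrt{k_M})+\delta_nO_p(\sqrt n)=o_p(\sqrt{\xi_n}).$$

Let $W^*$ minimize $L_H$ over $\mathcal W$, and let $\ell=L_H(W^*)^{1/2}$. The vector $d(W)+b(W)=\sum_mw_mP_m\varepsilon$ has mean zero and norm at most $\|P_M\varepsilon\|$. With $q(W)=b(W)'A\,b(W)$, it follows that

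$$R_H(W)\le q(W)+Kk_M,\qquad L_H(W)^{1/2}\ge q(W)^{1/2}-Kt .$$

Thus $\ell\ge(\xi_n-Kk_M)^{1/2}-Kt$ for large $n$, and so $t/\ell\to_p0$.

Write $u=f(\tilde W^F)$, $v=f(W^*)$ and $|x|_*=(x'\hat Ax)^{1/2}$. The vector $u-v$ is a difference of standardized fits, so it lies in the range of $P_M$. By (6), the inequality $C_H^F(\tilde W^F)\le C_H^F(W^*)$ implies

$$|u|_*^2-|v|_*^2\le2(P_M\hat A\varepsilon)'(u-v)+2t^2\le Kt\,(|u|_*+|v|_*)+2t^2 .$$

Hence $|u|_*\le|v|_*+Kt$. Indeed, this is clear if $|u|_*+|v|_*\le t$, and otherwise we divide by $|u|_*+|v|_*$.

Finally, $\|h(W)\|\le t$, so $L_H^F(W)^{1/2}$ and $L_H(W)^{1/2}$ differ by at most $Kt$ for every $W$. Using $(1-\delta_n)A\preceq\hat A\preceq(1+\delta_n)A$, we conclude that

$$\ell-Kt\le L_H^F(\tilde W^F)^{1/2}\le(1+K\delta_n)(\ell+Kt).$$

Dividing by $\ell$ proves (1). □

### A.4 Proof of Theorem 3

*Proof.* Since $\|\varepsilon\|^2=O_p(n)$, Assumption 4 and (3) give $\delta_n\|\varepsilon\|=o_p(\sqrt{\xi_n})=o_p(\sqrt{r_m})$. Lemma 2 then yields

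$$\|h_m\|^2=o_p(r_m),\qquad\hat p_m-p_m=o_p(r_m).$$

Lemma 1 yields

$$\|d_m\|^2=\|P_m\varepsilon\|^2+\|b_m\|^2=O_p(r_m),\qquad\|P_mA\varepsilon\|^2=\varepsilon'AP_mA\varepsilon=O_p(r_m).$$

In particular, $\varepsilon'Ah_m=(P_mA\varepsilon)'h_m=o_p(r_m)$.

We now average these bounds and suppress the argument $W$. By convexity of the squared norm, $\|h\|^2=o_p(r)$, while $\|d\|^2$ and $\|f\|^2$ are $O_p(r)$. Therefore

$$L_H^F-L_H=h'A(2d+h)=o_p(r).\tag{7}$$

Expanding (6) gives

$$C_H^F-\varepsilon'\hat A\varepsilon=L_H^F-2\Delta-2\varepsilon'Ah+2(\hat p-p)+(f-2\varepsilon)'(\hat A-A)f .$$

The terms $\Delta$, $\varepsilon'Ah$ and $\hat p-p$ are averages of quantities already shown to be $o_p(r_m)$. The last term is at most $\delta_n\|f\|^2+2\delta_n\|\varepsilon\|\,\|f\|=o_p(r)$ in absolute value. Together with (7), this gives

$$C_H^F(W)-\varepsilon'\hat A\varepsilon=L_H(W)+o_p(r(W)).$$

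This is the analogue of (4), and $\varepsilon'\hat A\varepsilon$ does not depend on $W$. Step 3 of the proof of Theorem 1 therefore gives $L_H(\tilde W^F)/\inf_{W\in\mathcal W}L_H(W)\to_p1$. By (5) and (7), $L_H^F(\tilde W^F)/L_H(\tilde W^F)\to_p1$. Multiplying the two ratios proves (1). □

[^1]: A later version, Liu, Okui and Yoshimura (2016), also treats nonparametric variance estimators. Every statement, number and comparison concerning LOY in this paper refers to the 2013 version.
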